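\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage{xcolor,framed}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\definecolor{shadecolor}{gray}{0.9}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{invariant}[theorem]{Invariant}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\MMS}{\mathsf{MMS}}
\newcommand{\Comp}{\mathsf{Comp}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}

\title{Share-Preserving Compression of Indivisible Chores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far an instance with $m$ indivisible chores and $n$ agents with additive costs can be compressed. A \emph{compression} groups the chores into indivisible meta-chores, and it has ratio $\alpha$ if it raises no agent's \emph{maximin share} (MMS) by more than a factor $\alpha$. Lin, Liu, Tao, and Zhou introduced compression as a tool for comparison-based fair division and obtained ratio $1+\eps$ with $O(n^2/\eps)$ meta-chores.
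Our main result is that the optimal worst-case number of meta-chores is $\Theta(n^{3/2}/\sqrt{\eps}+n/\eps)$ whenever $\exp(-n/16)\le\eps\le1$. The upper bound rests on an exchange lemma: the total price of bringing together a pair of chores from two given bundles, summed over all pairs, is linear in the cost of the bundles.
For every fixed ratio $\alpha>1$, we show that the optimal number is $\Theta(n^{1+1/\lceil\alpha\rceil})$, whereas for $\alpha=1$ it is exactly $n^n$. For goods, it is $\Theta(n^{3/2})$ at every fixed ratio in $(0,1)$.
Finally, for chores and ratios above $1$, we attain these size bounds using a number of bundle comparisons that is logarithmic in $m$ and polynomial in $n$ and $1/\eps$, with no restriction on running time.
\end{abstract}

\section{Introduction}\label{sec:intro}
In the fair division of indivisible chores, a set $M$ of $m$ tasks must be shared by a set $N$ of $n$ agents, each with her own nonnegative additive cost function. A standard benchmark is the maximin share (MMS) of Budish~\cite{Budish11}. An agent's MMS is the smallest $\mu$ such that $M$ can be split into $n$ bundles that each cost her at most $\mu$. An allocation is $\rho$-MMS if it costs every agent at most $\rho$ times her MMS. Exact MMS allocations can fail to exist~\cite{FST21,EG26}, but $13/11$-MMS allocations always do~\cite{HS23}, and the best possible factor tends to $1$ as $n$ grows~\cite{LLTWZ26}.

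Lin, Liu, Tao, and Zhou~\cite{LLTZ26} computed approximate MMS allocations in the comparison model of Bu et al.~\cite{BLLST24}, where agents only report which of two bundles they prefer. Their main tool is \emph{chore compression}. It groups the chores into $O(n^2/\eps)$ meta-chores so that no agent's MMS grows by more than a factor $1+\eps$ when the meta-chores are treated as indivisible. Any allocation method can then be run on an instance whose size does not depend on $m$.

Compression is also a natural problem by itself. An organizer who turns thousands of small tasks into a short list of duties wants to do so without harming anybody's share. The difficulty is that a single list must serve all agents, while each agent needs to assemble a different partition from it. This leads to our first question.

\begin{shaded}\noindent\textbf{Question 1.} \textit{How many meta-chores are needed to preserve the maximin shares of all $n$ agents up to a given factor?}\end{shaded}

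The requirement in Question 1 is stated in terms of numerical costs, which a comparison-based algorithm never sees. We therefore also ask the following.

\begin{shaded}\noindent\textbf{Question 2.} \textit{Can a compression of the optimal worst-case size, up to a constant factor, be found with a number of comparisons that is logarithmic in $m$?}\end{shaded}

\subsection{Our Contributions and Techniques}
We call a grouping of the chores an \emph{$\alpha$-compression} if it raises no agent's MMS by more than a factor $\alpha$. Let $K(n,\alpha)$ be the smallest number such that every additive instance with $n\ge2$ agents has an $\alpha$-compression with at most that many meta-chores. In this notation, the previous bound is $K(n,1+\eps)=O(n^2/\eps)$~\cite{LLTZ26}.

\paragraph{Small Loss via Cheap Exchanges}
The compression of~\cite{LLTZ26} lets every agent place $O(n/\eps)$ cuts in a fixed order of the chores. No method that forms intervals in an arbitrary given order can do better (Appendix~\ref{app:limits}). We instead start from singletons and merge two meta-chores at a time, while every agent maintains her own partition. If the two meta-chores lie in different bundles, she exchanges some contents of these bundles so that the two end up together. The \emph{price} of the pair is the smallest change in bundle cost that achieves this. Our key lemma states that the prices of all pairs across two bundles sum to at most $20$ times the cost of the bundles, however many chores they contain. A barrier potential then selects merges that keep the accumulated prices small in all $n^2$ bundles at once.

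\medskip\noindent
{\bf Result 1} (Theorem~\ref{thm:small}){\bf .}
{\em For $\exp(-n/16)\le\eps\le1$, we have $K(n,1+\eps)=\Theta(n^{3/2}/\sqrt{\eps}+n/\eps)$, with absolute constants. The upper bound holds for all $0<\eps\le1$.}
\medskip

Some lower limit on $\eps$ is unavoidable, since $K(n,1)=n^n$ is finite (Appendix~\ref{app:limits}).

\paragraph{Large Loss via Random Buckets}
For ratios above $2$, it suffices to bound the cost of each meta-chore. Random buckets with a few corrections achieve this, and a covering construction gives a matching lower bound.

\medskip\noindent
{\bf Result 2} (Theorem~\ref{thm:large}){\bf .}
{\em For every fixed $\alpha>1$, we have $K(n,\alpha)=\Theta(n^{1+1/\lceil\alpha\rceil})$, with constants depending on $\alpha$.}
\medskip

Thus the exponent of $n$ is $3/2$ for ratio $1.01$ and for ratio $2$, and it drops to $4/3$ for ratio $2.01$. Goods behave differently. The analogue of Result 1 holds for them, but the exponent stays at $3/2$ however small a positive fraction of the shares is to be preserved (Appendix~\ref{app:goods}).

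\paragraph{Comparison Access via Surrogate Costs}
To answer Question 2, we first apply the compression of~\cite{LLTZ26}. We then compute an explicit surrogate cost function for each agent, such that every bundle within the $\alpha$-MMS threshold of the surrogate is also within the true threshold. It remains to compress the surrogate instance, which needs no queries.

\medskip\noindent
{\bf Result 3} (Theorem~\ref{thm:queries}){\bf .}
{\em For additive chores and $0<\eps\le1$, a $(1+\eps)$-compression with $O(n^{3/2}/\sqrt{\eps}+n/\eps)$ meta-chores can be computed using $O(n^4\eps^{-3}\log m+n^7\eps^{-3}\log(n/\eps))$ comparisons. For fixed $\alpha>1$, the size bound of Result 2 can be attained using $O(n^4\log m+n^7\log n)$ comparisons.}
\medskip

Result 3 bounds the number of queries only. We do not claim polynomial running time.

\subsection{Related Work}
\paragraph{Grouping Items in Fair Division}
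The closest work is~\cite{LLTZ26}. Lin, Liu, Tao, Wu, and Zhang~\cite{LLTWZ26} later used $O(n^2/\eps)$ share-preserving groups for goods. They also reduce an instance to $O(n/\eps)$ items after passing to identically ordered preferences. That step relabels the items separately for each agent, so it does not give a common grouping of the original items. Feige and Norkin~\cite{FN22} used intersections of MMS partitions as indivisible units for three agents. We are not aware of earlier superlinear lower bounds on the number of groups.

\paragraph{Comparison Queries}
Logarithmic query bounds are known for several fairness notions under additive preferences~\cite{BLLST24,LLTZ26,LLTZ26b,YS26}. Running a cardinal algorithm on auxiliary valuations learned from comparisons is an idea of~\cite{LLTWZ26}. Our surrogates are exact and are built from the decision trees of Kane, Lovett, and Moran~\cite{KLM19}. Passing to a worst case among consistent cost functions is close in spirit to the self-maximizing shares of Babaioff and Feige~\cite{BF22}.

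\paragraph{Combinatorial Tools}
Hor\'ak and Tuza~\cite{HT90} showed that a union of $n$ cliques of order $n$ has chromatic number at most $n^{3/2}$. This corresponds to the special case of our problem in which $\alpha<2$ and each agent has $n$ chores of cost $1$ and no other costly chore. Our potential is a scalar version of the upper barrier of Batson, Spielman, and Srivastava~\cite{BSS12}. Pigeonhole arguments on partial sums, and the identity $k\cdot(k+1)=(k+1)\cdot k$ behind two of our lower bounds, are familiar from primitive partition identities~\cite{DGS96}. The upper bound in Result 2 for $\alpha>2$ uses the standard alteration method, and exponents of a similar form occur in multidimensional packing~\cite{CK04} and frugal coloring~\cite{HMR97}.

\section{Preliminaries}\label{sec:prelim}
We write $[t]=\{1,\dots,t\}$. An instance has agents $N=[n]$ with $n\ge2$, a set $M$ of $m$ chores, and a nonnegative additive cost function $c_i$ for each agent $i$. A bundle is a set of chores. An $n$-partition $\bP=(P_1,\dots,P_n)$ may contain empty bundles.

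\begin{definition}[Compression]
A compression $M'$ is a partition of $M$ into nonempty sets, called meta-chores. Its size is $|M'|$. An $n$-partition of $M'$ is an $n$-partition of $M$ that splits no meta-chore.
\end{definition}

\begin{definition}[MMS]
For a compression $M'$, let $\MMS_i(M')$ be the minimum of $\max_{j\in[n]}c_i(P_j)$ over all $n$-partitions $\bP$ of $M'$. We write $\MMS_i(M)$ for this value when all meta-chores are singletons.
\end{definition}

\begin{definition}[$\alpha$-Compression]
For $\alpha\ge1$, a compression $M'$ is an $\alpha$-compression if $\MMS_i(M')\le\alpha\cdot\MMS_i(M)$ for all $i\in N$. We denote by $K(n,\alpha)$ the least $K$ such that every instance with $n$ agents has an $\alpha$-compression of size at most $K$.
\end{definition}

The function $K(n,\alpha)$ is nonincreasing in $\alpha$. A compression is itself an instance, and a $\rho$-MMS allocation of an $\alpha$-compression is an $\alpha\rho$-MMS allocation of $M$. We call an instance \emph{normalized} if each agent has $\MMS_i(M)=1$ or an identically zero cost function. Rescaling makes any instance normalized, and then $c_i(e)\le1$ and $c_i(M)\le n$ for all $i$ and $e$.

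\begin{definition}[Comparison Model]
The query $\Comp_i(X,Y)$ reveals whether $c_i(X)\le c_i(Y)$. A comparison-based algorithm has no other access to the costs.
\end{definition}

Two queries determine the sign of $c_i(X)-c_i(Y)$. Only Section~\ref{sec:queries} is restricted to this model.

\section{Compression Size for Small Loss}\label{sec:small}
In this section, we prove Result 1. We first bound the price of merging two chores, then use this bound to build a small compression, and finally give matching lower bounds.

\subsection{The Price of Merging Two Chores}
Fix an additive cost function $c$ and two disjoint bundles $A$ and $B$.

\begin{definition}[Exchange and Price]
For $a\in A$ and $b\in B$, an exchange for $(a,b)$ is a set $S\subseteq A\cup B$ that contains exactly one of $a$ and $b$. The price of $(a,b)$ is
\[
\pi(a,b)=\min\bigl\{|c(S\cap A)-c(S\cap B)| : S\text{ is an exchange for }(a,b)\bigr\}.
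\]
\end{definition}

To \emph{perform} an exchange $S$, we move $S\cap A$ to $B$ and $S\cap B$ to $A$. Afterwards, $a$ and $b$ lie in the same bundle. A cheapest exchange changes the cost of each of the two bundles by $\pi(a,b)$ in absolute value.

The exchanges $\{a\}$ and $\{b\}$ show that $\pi(a,b)\le\min\{c(a),c(b)\}$. This bound is too weak for us: for two bundles of $k$ chores of cost $1/k$ each, it only bounds the sum of all prices by $k$. We improve it with the following packing lemma.

\begin{lemma}\label{lem:packing}
Let $U$ and $W$ be disjoint bundles and let $\delta\ge0$. Suppose that $|c(U')-c(W')|\ge\delta$ for every nonempty $U'\subseteq U$ and every $W'\subseteq W$. Then
\[
|U|\cdot\sum_{b\in W}\min\{c(b),\delta\}\le c(U)+c(W).
\]
\end{lemma}
\begin{proof}
Write $U=\{a_1,\dots,a_p\}$ and $W=\{b_1,\dots,b_q\}$. Let $x_r=c(\{a_1,\dots,a_r\})$ and $y_s=c(\{b_1,\dots,b_s\})$, with $y_0=0$. For $r\in[p]$ and $s\in[q]$, let $J_{r,s}$ be the half-open interval with left endpoint $y_{s-1}-x_r$ and length $\min\{c(b_s),\delta\}$. Then
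\[
J_{r,s}\subseteq[y_{s-1}-x_r,\;y_s-x_r)\subseteq[-c(U),c(W)].
\]
It suffices to show that these intervals are pairwise disjoint.

Intervals with the same index $r$ are disjoint by the first inclusion. For $r>r'$, the left endpoint of $J_{r',s'}$ minus that of $J_{r,s}$ equals
\[
(x_r-x_{r'})-(y_{s-1}-y_{s'-1}).
\]
If $s\ge s'$, this has the form $c(U')-c(W')$ with $U'\neq\emptyset$, so its absolute value is at least $\delta$. If $s<s'$, it is at least $x_r-x_{r'}$, which is at least $\delta$ by the hypothesis with $W'=\emptyset$. Both intervals have length at most $\delta$, so they are disjoint.
\end{proof}

\begin{lemma}[Exchange Lemma]\label{lem:exchange}
We have $\sum_{a\in A}\sum_{b\in B}\pi(a,b)\le20\cdot c(A\cup B)$.
\end{lemma}
\begin{proof}
We may assume that $A$ and $B$ are nonempty. Define the \emph{levels} $\lambda(a)=\max_{b\in B}\pi(a,b)$ for $a\in A$ and $\lambda(b)=\max_{a\in A}\pi(a,b)$ for $b\in B$. The level of a chore is at most its cost. For each $a\in A$, fix a partner $f(a)\in B$ with $\pi(a,f(a))=\lambda(a)$.

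We first bound the contribution of the pairs with $\lambda(a)\ge\lambda(b)$. It is at most $\sum_{b\in B}r(b)\lambda(b)$, where $r(b)=|\{a\in A:\lambda(a)\ge\lambda(b)\}|$. Order $A=\{a_1,\dots,a_p\}$ by nonincreasing level. For each integer $u\ge0$ with $2^u\le p$, let
\[
A_u=\{a_\ell:2^{u-1}<\ell\le2^u\},\qquad B_u=\{b\in B:2^u\le r(b)<2^{u+1}\},\qquad\delta_u=\lambda(a_{2^u}).
\]
The sets $A_u$ are disjoint, and the sets $B_u$ partition $\{b\in B:r(b)\ge1\}$. Every $a\in A_u$ satisfies $\delta_u\le\lambda(a)\le c(a)$. Every $b\in B_u$ satisfies $\lambda(b)\le\delta_u$ and $r(b)\le4|A_u|$. Hence
\begin{equation}\label{eq:block}
\sum_{b\in B_u}r(b)\lambda(b)\le4|A_u|\sum_{b\in B_u}\min\{c(b),\delta_u\}.
\end{equation}

Fix $u$. Let $R\subseteq B$ contain each chore independently with probability $1/2$, and set
\[
U=\{a\in A_u:f(a)\notin R\},\qquad W=B_u\cap R.
\]
Consider $U'\subseteq U$, $W'\subseteq W$, and a chore $a\in U'$. The set $U'\cup W'$ contains $a$ but not $f(a)$, so it is an exchange for $(a,f(a))$. Therefore $|c(U')-c(W')|\ge\lambda(a)\ge\delta_u$, and Lemma~\ref{lem:packing} applies to $U$, $W$, and $\delta_u$ for every outcome of $R$.

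For $a\in A_u$ and $b\in B_u\setminus\{f(a)\}$, the probability that $a\in U$ and $b\in W$ is $1/4$. Taking expectations in Lemma~\ref{lem:packing} gives
\[
\frac14\sum_{a\in A_u}\ \sum_{b\in B_u\setminus\{f(a)\}}\min\{c(b),\delta_u\}\le\frac{c(A_u)+c(B_u)}2.
\]
For each $a\in A_u$, the omitted term with $b=f(a)$, if there is one, is at most $\delta_u\le c(a)$. Thus
\[
|A_u|\sum_{b\in B_u}\min\{c(b),\delta_u\}\le3c(A_u)+2c(B_u).
\]
We substitute this into~\eqref{eq:block} and sum over $u$. The pairs with $\lambda(a)\ge\lambda(b)$ contribute at most $12c(A)+8c(B)$. By symmetry, the pairs with $\lambda(b)\ge\lambda(a)$ contribute at most $8c(A)+12c(B)$.
\end{proof}

\subsection{Computation of Small Compressions}
Let $0<\eps\le1$, and suppose that each agent $i$ is given an $n$-partition $\bP^i$ of $M$ with $c_i(P^i_j)\le1$ for all $j$. Our target size is
\[
K=\bigl\lceil\max\{31\,n^{3/2}/\sqrt{\eps},\ 960\,n/\eps\}\bigr\rceil.
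\]

\paragraph{Algorithm Overview}
Algorithm~\ref{alg:merge} maintains a compression $M'$ and an $n$-partition $\bQ^i$ of $M'$ for each agent $i$. Exchanges and prices always treat the current meta-chores as single chores. Consider two distinct meta-chores $a$ and $b$. If $Q^i_j$ contains exactly one of them, let $\Delta_{ij}(a,b)$ be their price under $c_i$ with respect to the two bundles of $\bQ^i$ that contain them. Otherwise, let $\Delta_{ij}(a,b)=0$. This is the amount by which the cost of $Q^i_j$ changes when agent $i$ brings $a$ and $b$ together.

The variable $L_{ij}$ accumulates these changes. All $L_{ij}$ stay below a barrier $z$, which starts at $\eps/2$ and rises slowly. Each round merges a pair of minimum score, where the score gives more weight to bundles that are close to the barrier.

\begin{algorithm}[!ht]
\caption{Compression by Cheap Exchanges}\label{alg:merge}
\KwIn{Costs $c_1,\dots,c_n$, partitions $\bP^1,\dots,\bP^n$, and $\eps\in(0,1]$}
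$M'\gets\{\{e\}:e\in M\}$ and $z\gets\eps/2$\;
$\bQ^i\gets\bP^i$ and $L_{ij}\gets0$ for all $i,j\in[n]$\;
\While{$|M'|>K$}{
$t\gets|M'|$ and $x\gets120n/(t(t-1))$\;
$z\gets z+4x$, and then $h_{ij}\gets z-L_{ij}$ for all $i,j$\;
Choose distinct $a,b\in M'$ that minimize the score
$\displaystyle\frac{\sum_{i,j}\Delta_{ij}(a,b)/h_{ij}}{\sum_{i,j}1/h_{ij}}+\frac{\sum_{i,j}\Delta_{ij}(a,b)/h_{ij}^2}{\sum_{i,j}1/h_{ij}^2}$\;
$L_{ij}\gets L_{ij}+\Delta_{ij}(a,b)$ for all $i,j$\;
In every $\bQ^i$ that separates $a$ from $b$, perform a cheapest exchange for $(a,b)$ under $c_i$\;
Replace $a$ and $b$ by the single meta-chore $a\cup b$\;
}
\KwOut{The compression $M'$ and its $n$-partitions $\bQ^1,\dots,\bQ^n$}
\end{algorithm}

\begin{invariant}\label{inv:barrier}
Initially and after every round, the following properties hold.
\begin{itemize}
\item[(1)] Each $\bQ^i$ is an $n$-partition of $M'$, and $|c_i(Q^i_j)-c_i(P^i_j)|\le L_{ij}$ for all $i,j$.
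\item[(2)] $L_{ij}<z\le\eps$ for all $i,j$.
\item[(3)] The potential $\Phi=\sum_{i,j}1/(z-L_{ij})$ is at most $2n^2/\eps$.
\end{itemize}
\end{invariant}
\begin{proof}
All three properties hold initially. Property (1) is preserved by the definition of $\Delta_{ij}$. Each round decreases $|M'|$ by one, so at all times
\[
z\le\frac\eps2+\sum_{t>K}\frac{480n}{t(t-1)}=\frac\eps2+\frac{480n}K\le\eps.
\]

Consider a round that starts with the invariant in place and with potential $\Phi$. By (1) and (2), we have $c_i(Q^i_j)\le2$. Lemma~\ref{lem:exchange} bounds the sum of $\Delta_{ij}(a,b)$ over all unordered pairs $\{a,b\}$ by
\[
20\sum_{j'\ne j}\bigl(c_i(Q^i_j)+c_i(Q^i_{j'})\bigr)=20\bigl((n-2)c_i(Q^i_j)+c_i(M)\bigr)\le60n.
\]
The average of $\Delta_{ij}$ over the $\binom t2$ pairs is therefore at most $x$, and the average score is at most $2x$. Writing $\Delta_{ij}$ for the values at the chosen pair, we obtain
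\begin{equation}\label{eq:score}
\sum_{i,j}\frac{\Delta_{ij}}{h_{ij}}\le2x\sum_{i,j}\frac1{h_{ij}}
\qquad\text{and}\qquad
\sum_{i,j}\frac{\Delta_{ij}}{h_{ij}^2}\le2x\sum_{i,j}\frac1{h_{ij}^2}.
\end{equation}

We have $\sum_{i,j}1/h_{ij}\le\Phi\le2n^2/\eps$ and $t(t-1)\ge K^2\ge961n^3/\eps$. The first inequality in~\eqref{eq:score} thus gives, for all $i$ and $j$,
\[
\frac{\Delta_{ij}}{h_{ij}}\le\frac{480n^3}{\eps\,t(t-1)}<\frac12.
\]
The new value of $z-L_{ij}$ is $h_{ij}-\Delta_{ij}>h_{ij}/2>0$, which proves (2). By this bound and the second inequality in~\eqref{eq:score}, the new potential is
\[
\sum_{i,j}\frac1{h_{ij}-\Delta_{ij}}
\le\sum_{i,j}\Bigl(\frac1{h_{ij}}+\frac{2\Delta_{ij}}{h_{ij}^2}\Bigr)
\le\sum_{i,j}\Bigl(\frac1{h_{ij}}+\frac{4x}{h_{ij}^2}\Bigr)
\le\sum_{i,j}\frac1{h_{ij}-4x}=\Phi.
\]
This proves (3).
\end{proof}

At termination, the invariant gives the following two-sided guarantee.

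\begin{lemma}\label{lem:align}
Let $0<\eps\le1$, and let $\bP^1,\dots,\bP^n$ be $n$-partitions of $M$ with $c_i(P^i_j)\le1$ for all $i,j$. Algorithm~\ref{alg:merge} returns a compression $M'$ of size at most $K=O(n^{3/2}/\sqrt\eps+n/\eps)$ and $n$-partitions $\bQ^i$ of $M'$ such that $|c_i(Q^i_j)-c_i(P^i_j)|\le\eps$ for all $i,j$.
\end{lemma}

\subsection{Matching Lower Bounds}\label{sec:lower}
Let $h=\lfloor n/2\rfloor$, so that $h\ge n/3$. In all our constructions, unspecified costs are zero.

Given an integer $k\ge1$ and disjoint sets $A$ and $B$ of at most $kh$ chores each, we define a \emph{$k$-rigid agent on $(A,B)$} as follows. She has cost $k+1$ for each chore in $A$ and cost $k$ for each chore in $B$. We add private chores, which cost nothing to the other agents, until she has exactly $kh$ chores of cost $k+1$ and $(k+1)(n-h)$ chores of cost $k$. These chores form $n$ bundles of cost exactly $k(k+1)$, so her MMS is $k(k+1)$.

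A \emph{mixed pair} of this agent consists of a chore in $A$ and a chore in $B$ that lie in the same meta-chore.

\begin{lemma}\label{lem:rigid}
In a $(1+\eps)$-compression, a $k$-rigid agent has at most $2n\lfloor\eps k(k+1)\rfloor$ pairwise disjoint mixed pairs.
\end{lemma}
\begin{proof}
Let $\bQ$ attain her MMS in the compression, and let $D_j=c_i(Q_j)-k(k+1)$. The integers $D_j$ sum to zero, and each is at most $\lfloor\eps k(k+1)\rfloor$. Hence $\sum_j|D_j|\le2n\lfloor\eps k(k+1)\rfloor$.

Suppose that $Q_j$ contains $x$ chores of cost $k+1$ and $y$ chores of cost $k$. If $x+y\ge k+1$, then $D_j=k(x+y-k-1)+x\ge x$. Otherwise, $-D_j=(k+1)(k-x-y)+y\ge y$. In both cases, $Q_j$ contains at most $\min\{x,y\}\le|D_j|$ disjoint mixed pairs. Every mixed pair lies within one bundle of $\bQ$, so the lemma follows.
\end{proof}

We first choose $k$ so small that no mixed pair is tolerated.

\begin{lemma}\label{lem:lower1}
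For sufficiently large $n$ and $1/n\le\eps\le1/4$, we have $K(n,1+\eps)=\Omega(n^{3/2}/\sqrt\eps)$.
\end{lemma}
\begin{proof}
Let $k\ge1$ be the largest integer with $\eps k(k+1)<1$. Then $6k^2\ge(k+1)(k+2)\ge1/\eps$ and $k\le\sqrt n$. Take $g=\lfloor\sqrt n\rfloor$ groups of $kh$ \emph{core} chores each.

For every two groups, we create a $k$-rigid agent on these two groups. Within each group, we label the chores by distinct binary strings of length $\lceil\log_2(kh)\rceil$. For each group and each bit position, we create a $k$-rigid agent on the two parts into which this bit splits the group. The number of agents created is $\binom g2+g\lceil\log_2(kh)\rceil\le n/2+O(\sqrt n\log n)$, which is at most $n$ for large $n$.

Two core chores in the same meta-chore would form a mixed pair of some agent. Lemma~\ref{lem:rigid} excludes this, because $\lfloor\eps k(k+1)\rfloor=0$. Every $(1+\eps)$-compression therefore has size at least $gkh=\Omega(n^{3/2}/\sqrt\eps)$.
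\end{proof}

For smaller $\eps$, we take $k$ of order $1/\eps$. Agents now tolerate some mixed pairs, so we make each merge affect many agents.

\begin{lemma}\label{lem:lower2}
For $\exp(-n/16)\le\eps\le1/200$, we have $K(n,1+\eps)\ge n/(2400\eps)$.
\end{lemma}
\begin{proof}
Let $k=\lfloor1/(200\eps)\rfloor\ge1/(400\eps)$. The bound of Lemma~\ref{lem:rigid} is at most
\begin{equation}\label{eq:tolerance}
4n\eps k^2\le\frac{nk}{50}\le\frac{3kh}{50}<\frac{kh}{16}.
\end{equation}
Take $t=kh$ core chores, and note that $t\le(n/400)\exp(n/16)\le\exp(n/8)$. By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most an $\exp(-n/8)$ fraction of $\{0,1\}^n$. We can thus greedily label the core chores by strings in $\{0,1\}^n$ at pairwise distance at least $n/4$. Agent $i$ is $k$-rigid on $(A_i,B_i)$, where $A_i$ and $B_i$ consist of the core chores whose $i$-th bit is $0$ and $1$, respectively.

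Suppose that a $(1+\eps)$-compression has size at most $t/2$. Pair up the core chores within each meta-chore, leaving at most one per meta-chore unpaired. This yields at least $t/4$ disjoint pairs, and each is mixed for at least $n/4$ agents. Some agent therefore has at least $t/16$ disjoint mixed pairs, contradicting~\eqref{eq:tolerance}. Hence $K(n,1+\eps)>t/2\ge n/(2400\eps)$.
\end{proof}

The last construction handles integer ratios. We need it here for $r=2$, and in Section~\ref{sec:large} for all $r$.

\begin{lemma}\label{lem:lower3}
For integers $r\ge2$ and $n\ge r^r$, we have $K(n,r)\ge\lfloor n^{1/r}\rfloor\cdot\lfloor(n-1)/r\rfloor/r$.
\end{lemma}
\begin{proof}
Let $M$ consist of $g=\lfloor n^{1/r}\rfloor\ge r$ groups of $\lfloor(n-1)/r\rfloor$ chores each. For each of the $\binom gr\le n$ choices of $r$ groups, create an agent with cost $1$ for every chore in these groups and cost $1/m$ for every other chore. Her MMS is $1$: she has at most $n-1$ unit chores, and all her other chores fit in one further bundle.

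Among any $r+1$ chores, the first $r$ are unit chores of a common agent, and the last has positive cost for her. Their total cost to her exceeds $r$. Hence every meta-chore of an $r$-compression has at most $r$ chores, and the compression has size at least $m/r$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:small}
For all $n\ge2$ and $0<\eps\le1$, we have $K(n,1+\eps)=O(n^{3/2}/\sqrt\eps+n/\eps)$. If also $\eps\ge\exp(-n/16)$, then
\[
K(n,1+\eps)=\Theta\Bigl(\frac{n^{3/2}}{\sqrt\eps}+\frac n\eps\Bigr).
\]
All hidden constants are absolute.
\end{theorem}
\begin{proof}
For the upper bound, normalize the instance and apply Lemma~\ref{lem:align} to the agents' MMS partitions.

For the lower bound, we may assume that $n$ exceeds an absolute constant, since otherwise the claimed bound is $O(1)$ in the given range of $\eps$. If $\eps<1/n$, the term $n/\eps$ dominates, and Lemma~\ref{lem:lower2} applies. If $1/n\le\eps\le1/4$, the other term dominates, and Lemma~\ref{lem:lower1} applies. If $1/4<\eps\le1$, then $K(n,1+\eps)\ge K(n,2)=\Omega(n^{3/2})$ by Lemma~\ref{lem:lower3}.
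\end{proof}

\section{Compression Size for Large Loss}\label{sec:large}
In this section, we determine the order of $K(n,\alpha)$ for every fixed $\alpha>1$. For $\alpha\ge2$, the meta-chores can be checked one at a time.

\begin{lemma}\label{lem:local}
Let $\alpha\ge2$. In a normalized instance, a compression is an $\alpha$-compression if every meta-chore costs every agent at most $\alpha$.
\end{lemma}
\begin{proof}
Fix an agent $i$. Since $c_i(M)\le n$, fewer than $n$ meta-chores cost her more than $1$. Place these in distinct bundles. Then add each remaining meta-chore to a currently cheapest bundle. Such a bundle costs at most $1$ before the addition, and at most $2\le\alpha$ after it.
\end{proof}

\begin{lemma}\label{lem:buckets}
Fix $\alpha>2$ and let $r=\lceil\alpha\rceil$. For sufficiently large $n$, we have $K(n,\alpha)=O(n^{1+1/r})$.
\end{lemma}
\begin{proof}
Normalize the instance. Let $\gamma=\alpha-(r-1)\in(0,1]$ and $\delta=\gamma/(4r)$. A chore is \emph{large} for agent $i$ if it costs her more than $\delta$, and \emph{small} otherwise. Each agent has at most $n/\delta$ large chores. Put every chore, independently and uniformly, into one of $T=\lceil n^{1+1/r}/\delta\rceil$ buckets.

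A \emph{conflict} is a set of $r$ chores that lie in the same bucket and are large for a common agent. The expected number of conflicts is at most
\[
n\cdot\frac{(n/\delta)^r}{r!}\cdot T^{1-r}\le\frac T{r!}\le\frac T6.
\]
By Markov's inequality, there are at most $T$ conflicts with probability at least $5/6$.

Next, fix an agent and a bucket, and let $Y$ be the total cost of her small chores in this bucket. It is a sum of independent variables in $[0,\delta]$, and $\mathbb E[Y]\le n/T\le\delta n^{-1/r}$. The Chernoff bound gives
\[
\Pr[Y\ge\gamma]\le\Bigl(\frac{3\,\mathbb E[Y]}\gamma\Bigr)^{\gamma/\delta}\le\Bigl(\frac{3n^{-1/r}}{4r}\Bigr)^{4r}\le n^{-4}.
\]
There are $nT=o(n^4)$ pairs of an agent and a bucket. For large $n$, some outcome therefore has at most $T$ conflicts and satisfies $Y<\gamma$ for all these pairs.

Fix such an outcome. Select one chore from each conflict, remove it from its bucket, and make it a singleton meta-chore. The nonempty buckets are the other meta-chores. Each bucket now holds at most $r-1$ large chores of any agent, so it costs her at most $r-1+\gamma=\alpha$. By Lemma~\ref{lem:local}, we have an $\alpha$-compression of size at most $2T$.
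\end{proof}

\begin{theorem}\label{thm:large}
For every fixed $\alpha>1$, we have $K(n,\alpha)=\Theta(n^{1+1/\lceil\alpha\rceil})$, where the hidden constants depend on $\alpha$.
\end{theorem}
\begin{proof}
The lower bound follows from $K(n,\alpha)\ge K(n,\lceil\alpha\rceil)$ and Lemma~\ref{lem:lower3}. The upper bound follows from Theorem~\ref{thm:small} if $\alpha\le2$, and from Lemma~\ref{lem:buckets} if $\alpha>2$.
\end{proof}

\section{Query Complexity of Compression}\label{sec:queries}
In this section, we attain the preceding size bounds in the comparison model. We use two known results. The first removes the dependence on $m$.

\begin{lemma}[{\cite[Section 4]{LLTZ26}}]\label{lem:source}
For every integer $k\ge n$, a $(1+n/k)$-compression of size at most $n(4k-1)$ can be computed deterministically using $O(nk^3\log m)$ comparisons.
\end{lemma}

\begin{lemma}[{\cite[Corollary 1.9 of the arXiv version]{KLM19}}]\label{lem:klm}
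Let $s\ge2$ and $H\subseteq\{-1,0,1\}^s$ with $|H|\ge2$. For an unknown $x\in\mathbb R^s$, a deterministic decision tree finds the signs of $\langle v,x\rangle$ for all $v\in H$ using $O(s\log s\log|H|)$ queries. Each query asks for the sign of $\langle v,x\rangle$ or $\langle v-v',x\rangle$, where $v,v'\in H$.
\end{lemma}

For an additive cost function $w$ on a given set of chores, let $\mu(w)$ denote the corresponding MMS with $n$ bundles.

\begin{lemma}\label{lem:surrogate}
Let $\alpha\ge1$, and let $c$ be an unknown additive cost function on $s\ge2$ chores. Using $O(s^3\log s)$ comparisons, we can deterministically compute a nonnegative additive function $w$ such that, for every bundle $S$,
\[
w(S)\le\alpha\cdot\mu(w)\quad\Longrightarrow\quad c(S)\le\alpha\cdot\mu(c).
\]
\end{lemma}
\begin{proof}
We use two subroutines, each with $O(s^2\log s)$ comparisons.

The first takes a bundle $T$ and finds the sign of $c(S)-c(T)$ for every bundle $S$. It applies Lemma~\ref{lem:klm} to the $2^s$ vectors $\mathbf 1_S-\mathbf 1_T$. Both kinds of query then compare the costs of two bundles.

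The second takes a nonempty family $\cU$ of bundles and finds a \emph{pivot} $T\in\cU$. This is a bundle such that each of the conditions $c(S)\le c(T)$ and $c(S)\ge c(T)$ holds for at least a quarter of the bundles $S\in\cU$. Halfspaces cut out only $2^{O(s^2)}$ subsets of $\{0,1\}^s$. By Hoeffding's inequality and a union bound, there is a multiset of $O(s^2)$ members of $\cU$ in which the density of every halfspace is within $1/4$ of its density in $\cU$. This multiset can be chosen without queries. We sort it by cost and return its median.

We start with $w=0$ and with $\cU$ containing all bundles. While $\cU\ne\emptyset$, we find a pivot $T$ and the signs of all differences $c(S)-c(T)$. We then test, without queries, whether some nonnegative additive function $c'$ produces the same signs and satisfies $c'(T)>\alpha\mu(c')$.
\begin{itemize}
\item If there is no such $c'$, the round is \emph{safe}. We delete from $\cU$ all $S$ with $c(S)\le c(T)$.
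\item Otherwise, the round is \emph{unsafe}. We set $w\gets c'$ and delete from $\cU$ all $S$ with $c(S)\ge c(T)$.
\end{itemize}
Each round deletes at least a quarter of $\cU$. Hence there are $O(s)$ rounds and $O(s^3\log s)$ comparisons.

For correctness, consider a bundle $S$ with $c(S)>\alpha\mu(c)$. In a safe round, $c(T)\le\alpha\mu(c)$, since $c$ itself is a candidate for $c'$. So $S$ is deleted in an unsafe round, say with pivot $T'$, and $c(S)\ge c(T')$. Let $T$ be the pivot of the last unsafe round. Either $T=T'$ or $T$ survived the round of $T'$, and so $c(T)\le c(T')\le c(S)$. The final function $w$ agrees with $c$ on all comparisons against $T$. Therefore $w(S)\ge w(T)>\alpha\mu(w)$, as required.
\end{proof}

\begin{theorem}\label{thm:queries}
For additive chores, $\alpha\ge1$, and $0<\beta\le1$, an $\alpha(1+\beta)$-compression of size at most $K(n,\alpha)$ can be computed deterministically using $O(n^4\beta^{-3}\log m+n^7\beta^{-3}\log(n/\beta))$ comparisons.
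\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:source} with $k=\lceil n/\beta\rceil$. This takes $O(n^4\beta^{-3}\log m)$ comparisons and gives a $(1+\beta)$-compression $M'$ of size $s=O(n^2/\beta)$. If $s\le1$, we are done. Otherwise, apply Lemma~\ref{lem:surrogate} on $M'$ to each agent, which yields functions $w_1,\dots,w_n$ using $O(ns^3\log s)$ comparisons.

The instance $(N,M',w_1,\dots,w_n)$ is known explicitly. Without further queries, we find an $\alpha$-compression $M''$ of it of size at most $K(n,\alpha)$. Each agent $i$ has an $n$-partition of $M''$ whose bundles $S$ satisfy $w_i(S)\le\alpha\mu(w_i)$. By Lemma~\ref{lem:surrogate}, these bundles satisfy
\[
c_i(S)\le\alpha\cdot\MMS_i(M')\le\alpha(1+\beta)\cdot\MMS_i(M).\qedhere
\]
\end{proof}

To obtain the first part of Result 3, take $\alpha=1+\eps/3$ and $\beta=\eps/3$, note that $(1+\eps/3)^2\le1+\eps$, and use Theorem~\ref{thm:small}. For a fixed target ratio $\alpha_0>1$, take a constant $\beta\in(0,1]$ so small that $\alpha=\alpha_0/(1+\beta)$ has the same ceiling as $\alpha_0$, and use Theorem~\ref{thm:large}.

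\section{Conclusion and Open Problems}\label{sec:conclusion}
We studied how many meta-chores are needed to preserve the maximin shares of $n$ additive agents. The worst-case answer is $\Theta(n^{3/2}/\sqrt\eps+n/\eps)$ for ratio $1+\eps$ with $\exp(-n/16)\le\eps\le1$, and $\Theta(n^{1+1/\lceil\alpha\rceil})$ for every fixed ratio $\alpha>1$. Comparison-based algorithms attain these sizes with a number of queries that is logarithmic in $m$.

Several questions remain. We do not know how $K(n,1+\eps)$ approaches $n^n$ once $\eps$ falls below $\exp(-n/16)$. The constant in Theorem~\ref{thm:large} must grow as $\alpha$ approaches an integer from above, and we determined this growth only at the integer $1$. Finally, it would be useful to attain the guarantees of Result 3 in polynomial time.

\appendix
\section{Limitations of Contiguous and Lossless Compression}\label{app:limits}
The meta-chores of~\cite{LLTZ26} are intervals in an arbitrary fixed order. For such compressions, their size bound is optimal.

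\begin{proposition}
For $n\ge2$ and $0<\eps\le1/200$, there is an instance with an order on the chores in which every $(1+\eps)$-compression into intervals has size $\Omega(n^2/\eps)$.
\end{proposition}
\begin{proof}
Let $k=\lfloor1/(200\eps)\rfloor$ and $h=\lfloor n/2\rfloor$. Start the order with $nkh$ disjoint pairs of adjacent chores, and give $kh$ of these pairs to each agent. Agent $i$ is $k$-rigid on $(A_i,B_i)$, where $A_i$ and $B_i$ contain the first and second chores of her pairs, respectively. The private chores come last.

Inequality~\eqref{eq:tolerance} does not use a lower bound on $\eps$. Together with Lemma~\ref{lem:rigid}, it shows that fewer than $kh/16$ pairs of each agent lie within a meta-chore. The compression thus cuts at least $15nkh/16=\Omega(n^2/\eps)$ adjacent pairs.
\end{proof}

\begin{proposition}
For every $n\ge2$, we have $K(n,1)=n^n$.
\end{proposition}
\begin{proof}
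The common refinement of one MMS partition per agent is a $1$-compression of size at most $n^n$.

Conversely, let $M=[n]^n$ and $P^i_j=\{e\in M:e_i=j\}$. For all $i$ and $j$, draw the costs of agent $i$ on $P^i_j$ independently and uniformly from the nonnegative vectors with sum $1$. A bundle that meets some $P^i_j$ in a nonempty proper subset costs agent $i$ exactly $1$ with probability zero. We can thus fix costs such that, for each $i$, the only bundles of cost $1$ are $P^i_1,\dots,P^i_n$.

Since $c_i(M)=n$, agent $i$ has MMS equal to $1$, and $\bP^i$ is her only MMS partition up to relabeling. Every meta-chore of a $1$-compression lies within one bundle of each $\bP^i$, so it is a singleton.
\end{proof}

\section{Extension to Goods}\label{app:goods}
For goods with nonnegative additive values $v_i$, the share $\MMS_i(M')$ is the maximum of $\min_jv_i(P_j)$ over the $n$-partitions $\bP$ of $M'$. For $0<\alpha<1$, define $K^+(n,\alpha)$ as before, now with the requirement $\MMS_i(M')\ge\alpha\cdot\MMS_i(M)$ for all $i$.

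\begin{theorem}
For $n\ge2$ and $\exp(-n/16)\le\eps<1$, we have $K^+(n,1-\eps)=\Theta(n^{3/2}/\sqrt\eps+n/\eps)$, with absolute constants. In particular, $K^+(n,\alpha)=\Theta(n^{3/2})$ for every fixed $\alpha\in(0,1)$.
\end{theorem}
\begin{proof}
For the upper bound, let $\bP^i$ be an MMS partition of agent $i$. If $\MMS_i(M)>0$, define $c_i(e)=v_i(e)/v_i(P^i_j)$ for $e\in P^i_j$. Otherwise, let $c_i=0$. Apply Lemma~\ref{lem:align} to these functions and partitions. Every agent with a positive share has $c_i(P^i_j)=1$ for all $j$, and hence
\[
v_i(Q^i_j)\ge\MMS_i(M)\cdot c_i(Q^i_j)\ge(1-\eps)\cdot\MMS_i(M).
\]

For the lower bound, we may again assume that $n$ is large. A $k$-rigid agent also has MMS $k(k+1)$ when her costs are read as values. In the proof of Lemma~\ref{lem:rigid}, the integers $D_j$ now sum to zero and are at least $-\lfloor\eps k(k+1)\rfloor$, which gives the same bound on $\sum_j|D_j|$. Lemmas~\ref{lem:rigid}, \ref{lem:lower1}, and~\ref{lem:lower2} therefore hold for goods, and they cover $\eps\le1/4$.

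For $1/4<\eps<1$, take $\lfloor\sqrt n\rfloor$ groups of $\lfloor n/2\rfloor$ goods each. For every two groups, create an agent who values each of their goods at $1$. If $n$ is odd, she also values one private good at $1$. All other values are zero. Such an agent values exactly $n$ goods, so her MMS is $1$, and it falls to $0$ if two of them are merged. Any two goods from the groups are valued by a common agent. Hence $K^+(n,1-\eps)\ge\lfloor\sqrt n\rfloor\lfloor n/2\rfloor=\Omega(n^{3/2})$.
\end{proof}

\end{document}
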